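# Linearized Self-Distillation Is a Model Soup: Why a Trajectory Teacher Can Beat Every Constant-Rate EMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust finetuning has two main tools: distilling from an averaged teacher during training, and averaging weights afterwards. We prove that they coincide for least squares on fixed features, the model behind the TRACER method. For any batch stream, teacher kernel and constant distillation strength, the student is exactly an average of ordinary finetuning runs that skip batches according to a two-state Markov chain. Conversely, every checkpoint average that includes both endpoints is the student of an explicit time-varying schedule.

The equivalence yields an out-of-distribution (OOD) separation between teachers. We study an explicit task with $m$ shortcut features and a fixed level of shift, under population gradients and the standard step-size bound. Direct finetuning, L2-SP, static teachers and constant-rate EMA teachers all have OOD error bounded below by a constant. This holds for every strength, rate and duration, for learning rates of bounded peak-to-mean ratio, and after any WiSE-FT interpolation. TRACER's teacher, with strength $m-1$ and $T=4^m$ steps, has error $T^{-\Omega(1)}$.

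## 1 Introduction

Finetuning a pretrained model often gains in-distribution (ID) accuracy and loses OOD accuracy. One family of remedies averages weights after training. It includes WiSE-FT and model soups (Wortsman et al., 2022a,b) and checkpoint averaging (Izmailov et al., 2018; Shu et al., 2023). Another family regularizes training, either toward the pretrained weights (L2-SP; Li et al., 2018) or toward the outputs of an exponential moving average (EMA) teacher (Tarvainen & Valpola, 2017; Oh et al., 2024).

TRACER (Asadollahzadeh et al., 2026) replaces the EMA by a weighted moving average (WMA) of the whole trajectory. Its authors argue that this teacher is more robust because its influence persists. Their theory does not settle that claim. Their convergence theorem applies equally to EMA teachers. Their persistence theorem assumes motion along a line, and bounds a teacher–student gap rather than a risk.

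Two questions therefore remain. What does a teacher compute that weight averaging does not? Can a trajectory teacher beat a well-tuned EMA under distribution shift?

We answer both in their least-squares model, with one gradient step per teacher update. Our contributions are: **(i)** an exact representation of the student as a model soup, with a sharp condition on the strength schedule and a converse; **(ii)** closed forms and bounds for the soup weights, which show that a constant-rate EMA concentrates on a bounded range of time scales while a strong WMA teacher spreads over many; **(iii)** an explicit family of tasks on which this difference gives TRACER's teacher an unbounded OOD advantage over the standard alternatives, under the step-size conditions of §4.1.

## 2 Related Work

Neu & Rosasco (2018) showed that geometric iterate averaging reproduces ridge regression, and Wu et al. (2020) extended this. Sandler et al. (2023) related averaging to learning-rate decay. Safaryan et al. (2023) read a fixed teacher as a control variate. Allen-Zhu & Li (2023) explained self-distillation as implicit ensembling in a multi-view data model. Repeated rounds of ridge self-distillation have been analyzed as spectral shrinkage (Mobahi et al., 2020; Pareek et al., 2024; Lecoiu et al., 2026). We know of no earlier pathwise identity for an online averaged teacher.

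That ensembles gain robustness by diversifying over spurious features is an idea of Lin et al. (2024), who take the features of each member as given. We derive them from the training dynamics. Our task uses the availability–predictivity trade-off of Hermann et al. (2024). Representing a coupled linear system by random switching goes back to Kac (1974). Beta limit laws for slowly switching chains appear in Dietz & Sethuraman (2007) and Engländer & Volkov (2018).

## 3 Theoretical Analysis

All proofs are in Appendix A.

### 3.1 Problem Setting and Preliminaries

**Finetuning task.** The pretrained weights are $w_0\in\mathbb R^d$. Batch $t=1,\dots,T$ has loss $\ell_t(w)=\frac12\|A_tw-y_t\|^2$, with $A_t$ and $y_t$ arbitrary. This covers TRACER's objective $\frac12\|\mathbf W_I\mathbf X_I-\mathbf Y_{\rm FT}\|_F^2$. It also covers any fixed feature map, such as random or tangent features.

**Student and teacher.** The student takes a gradient step on $\ell_t(w)+\frac{\lambda_t}2\|A_t(w-v_{t-1})\|^2$, and the teacher then moves toward it:
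$$
\begin{aligned}
w_t&=w_{t-1}-\eta_t\big[(1+\lambda_t)\nabla\ell_t(w_{t-1})-\lambda_t\nabla\ell_t(v_{t-1})\big],\\
v_t&=(1-\omega_t)v_{t-1}+\omega_tw_t,\qquad v_0=w_0.
\end{aligned}\tag{1}
$$
Here $\eta_t,\lambda_t>0$ and $\omega_t\in[0,1]$. A static teacher has $\omega_t=0$, and an EMA teacher has constant $\omega_t=\omega$. A WMA teacher with kernel $\kappa$ has $\omega_t=\kappa_t/\sum_{k=0}^t\kappa_k$. TRACER uses the arcsine kernel $\kappa_t=\big((t+\frac12)(T-t+\frac12)\big)^{-1/2}$.

**Notation.** Put
$$p_t=\frac1{1+\lambda_t},\qquad a_t=1-p_t,\qquad \gamma_t=(1+\lambda_t)\eta_t,\qquad G_t(w)=w-\gamma_t\nabla\ell_t(w).$$
We drop the subscript on constant quantities. A *plain run* is gradient descent from $w_0$ on task losses alone. A *soup* is a convex combination of outputs of plain runs. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 3.2 Reformulation via a Random Gate

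**Definition 3.1 (Gate).** A schedule is *admissible* if $(1-\omega_t)\lambda_{t+1}\le\lambda_t$ for all $t<T$. Its *gate* is the Markov chain $B_1,\dots,B_T\in\{0,1\}$ with $\Pr(B_1=0)=a_1$ and transitions
$$P_t(0\mid1)=a_{t+1}\omega_t,\qquad P_t(0\mid0)=a_{t+1}\Big(\omega_t+\frac{1-\omega_t}{a_t}\Big).$$
The *gated run* starts at $\theta_0^B=w_0$ and follows
$$\theta_t^B=\theta^B_{t-1}-B_t\gamma_t\nabla\ell_t(\theta_{t-1}^B).$$
It uses $N=\sum_tB_t$ batches.

Every schedule with constant $\lambda$ is admissible. In that case the gate is open with probability $p$. After step $t$ it is *refreshed* with probability $\omega_t$, meaning that it is redrawn independently from Bernoulli$(p)$.

**Theorem 3.2 (Students Are Soups).** *For every admissible schedule and every batch stream,*
$$w_T=\mathbb E_B\,\theta_T^B.$$
*For every inadmissible schedule, there is a stream on which $w_T$ lies outside the convex hull of the $2^T$ gated runs.*

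**Theorem 3.3 (Checkpoint Averages Are Students).** *Let $\theta_0,\dots,\theta_T$ be a plain run with steps $\gamma_t$ on any stream. Let $\mu_0,\dots,\mu_T$ be probability weights with $\mu_0,\mu_T>0$, and put $M_t=\mu_0+\dots+\mu_t$. The schedule*
$$\lambda_t=\frac{M_{t-1}}{1-M_{t-1}},\qquad \omega_t=1-\frac{\lambda_t}{\lambda_{t+1}}\ \ (t<T),\qquad \eta_t=(1-M_{t-1})\gamma_t$$
*gives $w_T=\sum_n\mu_n\theta_n$.*

**Interpretation.** One distilled run computes a soup of exponentially many plain runs. For squared risk $R$ on any test distribution, the ensemble decomposition of Krogh & Vedelsby (1995) becomes
$$R(w_T)=\mathbb E_BR(\theta_T^B)-\mathbb E_x\operatorname{Var}_B\langle\theta_T^B,x\rangle.$$
In the other direction, checkpoint averaging is exactly learning-rate decay combined with self-distillation.

**Contrastive losses.** For a general convex $\ell_t$, update (1) distills with the Bregman divergence of $\ell_t$. For InfoNCE on logits linear in $w$, this is the usual KL distillation loss. The identity then holds up to a second-order error.

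**Proposition 3.4 (Smooth Convex Losses).** *Let each $\ell_t$ be convex, with $L$-Lipschitz gradient and $L_2$-Lipschitz Hessian. For an admissible schedule with $\gamma_t\le2/L$,*
$$\|w_T-\mathbb E\theta_T^B\|\le\frac{L_2}2\sum_t\eta_t\Big[(1+\lambda_t)^2\|w_{t-1}-v_{t-1}\|^2+\operatorname{tr}\operatorname{Cov}(\theta^B_{t-1}\mid B_t=1)\Big].$$

### 3.3 Closed-Form Solutions

Suppose all batches share one least-squares loss $\ell$, and $\eta,\lambda$ are constant. Let $\theta_n$ be the $n$-th plain iterate with step $\gamma$. Theorem 3.2 then reads $w_T=\mathbb E\theta_N$, so each teacher corresponds to a random training length $N$.

**Theorem 3.5 (Soup Weights of the Standard Strategies).** *Assume $\gamma\|A\|^2\le1$, and let $w_\infty$ be the minimizer of $\ell$ nearest to $w_0$.*

1. ***Static teacher.*** *The student is the WiSE-FT interpolation $w_T=aw_0+p\theta_T$.*

2. ***EMA teacher.*** *If $w_T^{\rm FT}$ is the plain iterate after $T$ steps of size $\eta$, then*
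$$\|w_T-w_T^{\rm FT}\|\le\frac{2\lambda}{\omega T}\|w_0-w_\infty\|.$$

3. ***Power-law WMA teacher.*** *If $\omega_t=\beta/(t+\beta)$ with $\beta>0$, so that $\kappa_t$ grows like $t^{\beta-1}$, then*
$$\Pr(N=n)=\binom Tn\frac{(p\beta)_n\,(a\beta)_{T-n}}{(\beta)_T},$$
*where $(x)_n$ is the rising factorial.*

4. ***L2-SP*** *(Neu & Rosasco, 2018). The minimizer of $\ell(w)+\frac\rho2\|w-w_0\|^2$ equals $\sum_{n\ge0}(1-q)q^n\theta_n$, where $q=1/(1+\gamma\rho)$.*

Part 2 makes EMA collapse precise. Once $\omega T\gg\lambda$, the teacher has almost no effect on the output, whatever the spectrum.

In part 3, $N/T$ converges in law to $\mathrm{Beta}(p\beta,a\beta)$, which does not degenerate. A uniform teacher with $\lambda=1$ produces arcsine checkpoint weights, the profile used by Shu et al. (2023).

### 3.4 Time Scales of EMA and WMA Teachers

Collapse can be avoided by tuning $\omega$ to be of order $\lambda/T$. The next result identifies a difference that such tuning cannot remove.

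**Definition 3.6 (Scale-Free Teacher).** For $b\ge1$, a teacher is *$b$-scale-free* if $\omega_t\le b/\min(t,T-t)$ for $1\le t<T$, and $\omega_t\ge1/(bt)$ for $1\le t\le T/2$.

**Theorem 3.7 (One Time Scale versus Many).** *Let $\lambda$ be constant.*

1. *Every static or EMA teacher, for all $\lambda,\omega,T$, satisfies*
$$\Pr(N>0)\,\mathbb EN^2\le4(\mathbb EN)^2.$$

2. *Every $b$-scale-free teacher satisfies, for integers $1\le n\le T$,*
$$\Pr(n\le N<4n)\le Cp,\qquad\Pr(N<n)\le C(n/T)^{cp},$$
*with $c,C$ depending only on $b$.*

3. *TRACER's arcsine teacher is $4$-scale-free.*

**Interpretation.** Apart from its weight on $w_0$, an EMA student puts a constant share of its weight on training lengths within a constant factor of each other. A WMA student puts weight $O(1/(1+\lambda))$ on every such window. It therefore dilutes any error that plain finetuning makes only during one window, and it still learns the task as $T$ grows.

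## 4 OOD Separation: The Shortcut Ladder

### 4.1 Setup

**Definition 4.1 (Shortcut Ladder).** Let $m\ge2$. Let $y$ be uniform on $\{\pm1\}$, and let $\xi_1,\dots,\xi_m$ be standard Gaussians, all independent. For a shift level $\sigma>0$, the features are
$$\text{ID: }\ x_j=2^{-j/2}(y+2^{-j/2}\xi_j),\qquad\qquad\text{OOD: }\ x_j=2^{-j/2}(y+\sigma\xi_j).$$
The pretrained weights are $w_0=0$.

Fainter features are cleaner in training, while all features are equally unreliable after the shift. One may read $y$ as the part of the target that the pretrained model leaves unexplained. That model has squared risk $1$ on both distributions.

**Metrics.** The *reliance* of $w$ on feature $j$ is $\alpha_j=2^{-j/2}w_j$. Write $\alpha=(\alpha_1,\dots,\alpha_m)$ and $\alpha_0=1-\sum_{j\ge1}\alpha_j$. The squared risks and the weight norm are
$$R_{\rm ID}=\sum_{j=0}^m2^{-j}\alpha_j^2,\qquad R_{\rm OOD}=\alpha_0^2+\sigma^2\|\alpha\|_2^2,\qquad\|w\|^2=\sum_{j=1}^m2^j\alpha_j^2.\tag{2}$$
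Let $\mathcal N(u)=\|u\|_1^2/\|u\|_2^2$ be the effective number of nonzero entries of $u$. For nonzero $\alpha\ge0$, the OOD classification error is
$$\mathrm{Err}=\Phi\big(-\sqrt{\mathcal N(\alpha)}/\sigma\big),$$
where $\Phi$ is the standard normal distribution function. Over all linear predictors, the optimal values are $\mathrm{Err}=\Phi(-\sqrt m/\sigma)$ and $R_{\rm OOD}=\sigma^2/(m+\sigma^2)$.

**Training.** We use either the population loss $\frac12R_{\rm ID}$ or its average over fresh i.i.d. minibatches of any fixed size. The Hessian is $\Sigma=ss^\top+\operatorname{diag}(4^{-j})$, where $s_j=2^{-j/2}$. All methods obey $\gamma_t\le1/\|\Sigma\|$. That is, the step is at most the inverse smoothness of the population objective being descended.

**Baselines.** A *baseline* is any of the following, multiplied by any positive scalar. The scalar accounts for WiSE-FT interpolation or extrapolation.

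- **(A)** Direct finetuning, with any step schedule and duration.
- **(B)** The population L2-SP minimizer, with any penalty.
- **(C)** The student of a static or EMA teacher, with any constant $\lambda$, any constant $\omega$ and any duration. The peak learning rate is at most four times its mean, which allows constant, linear and cosine schedules.
- **(D)** A checkpoint average of a constant-step run whose mean index is at least half the final index. This includes uniform, tail and arcsine averages.

### 4.2 Results and Analysis

For a plain run, let $S$ be the sum of its step sizes. Put $h(S)=\min(1,S)$, and let its *time scale* $J(S)$ be $\lfloor\log_4S\rfloor$ clipped to $[1,m]$.

**Theorem 4.2 (Features Correspond to Time Scales).** *Let $w\ne0$ be any soup of plain population runs on the ladder, with steps at most $1/\|\Sigma\|$. Put $\pi_j=\mathbb E[h(S)\mathbf 1\{J(S)=j\}]$, where the expectation is over the soup. Then*
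$$c\,\mathcal N(\pi)\le\mathcal N(\alpha(w))\le C\,\mathcal N(\pi).$$

Together with Theorem 3.2, this determines, up to constants, how many features every admissible teacher makes the student use.

**Theorem 4.3 (Separation).** *There is an absolute constant $\gamma_0>0$ such that the following hold on the ladder for all $m\ge2$ and $\sigma>0$.*

1. ***Baselines.*** *With population gradients, every baseline satisfies*
$$\mathrm{Err}\ge\Phi(-C/\sigma),\qquad R_{\rm OOD}\ge c\,\sigma^2\big(1-\sqrt{R_{\rm ID}}\big)_+^2.$$
*With minibatches and hyperparameters fixed in advance, the second bound holds for the expected risks.*

2. ***TRACER's teacher.*** *Take the arcsine kernel, $T=4^m$ and $\gamma=\gamma_0$. For every constant $\lambda>0$, with population or minibatch gradients,*
$$\mathbb ER_{\rm ID}\le CT^{-c/(1+\lambda)},\qquad\mathbb ER_{\rm OOD}\le CT^{-c/(1+\lambda)}+\frac{C\sigma^2}{1+\lambda}.$$
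*With population gradients and $\lambda=m-1$, we have $\mathcal N(\alpha)\ge cm$, and hence $\mathrm{Err}\le T^{-c/\sigma^2}$.*

3. ***An order-optimal teacher.*** *Take the same $T$ and $\gamma$, and the schedule of Theorem 3.3 for $\mu_n\propto1/(n+1)$. If $1\le\sigma^2\le m$, then with either kind of gradient $\mathbb ER_{\rm OOD}\le C\sigma^2/m$. This is within a constant factor of the best linear predictor.*

**The ID–OOD trade-off.** Take $\sigma^2=\sqrt m$ and $1+\lambda=m^{3/4}$, and let $m\to\infty$. Every baseline that lowers the ID risk to $1/4$ has OOD risk tending to infinity, far above that of the pretrained model. For TRACER's teacher both risks tend to zero.

**Why the baselines fail.** Plain finetuning moves along the ladder. At time $4^j$ it relies on features near $j$ and has abandoned the earlier ones. Increasing $\lambda$ with an EMA teacher changes which few features are used. Increasing $\lambda$ with a WMA teacher, up to order $m$, spreads the reliance over more of them.

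**Kernel shape.** The teacher in part 3 has kernel $\kappa_t=\lambda_{t+1}-\lambda_t=\mu_t/[(1-M_{t-1})(1-M_t)]$. In normalized time $\tau=t/T$, its limiting profile is $1/(\tau\log^2(1/\tau))$. This diverges at both endpoints, as does the kernel that TRACER selected empirically.

## 5 Conclusion

In least-squares finetuning, an averaged teacher with an admissible schedule computes a model soup online. Its kernel decides how many time scales enter the soup. On the shortcut ladder that number governs OOD error, and it separates a trajectory teacher from every constant-rate EMA in class (C).

**Limitations and Scope.** The exact results concern least squares on fixed features with gradient steps. For InfoNCE we prove only Proposition 3.4. We do not treat Adam, normalized embeddings or a trainable text encoder.

The separation holds on a constructed family and requires $\lambda$ to grow, so it does not quantify the gains reported for CLIP at $\lambda\approx1$. The restriction on the baselines also matters. By Theorems 3.2 and 3.3, a suitably weighted soup or a time-varying schedule matches the WMA teacher.

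## Appendix A: Additional Theoretical Details

### A.1 The Equivalence

**Proof of Theorem 3.2.** Since $1/a_t=1+1/\lambda_t$, the inequality $P_t(0\mid0)\le1$ is equivalent to $(1-\omega_t)/\lambda_t\le1/\lambda_{t+1}$. So the transitions are probabilities exactly when the schedule is admissible. Also $p_tP_t(0\mid1)+a_tP_t(0\mid0)=a_{t+1}$, which gives $\Pr(B_t=0)=a_t$ for every $t$.

*The student's recursion.* Let $z_t=(1+\lambda_t)w_{t-1}-\lambda_tv_{t-1}$, so that $w_{t-1}=p_tz_t+a_tv_{t-1}$. Since $\eta_t=p_t\gamma_t$, the student update is
$$w_t=p_tz_t'+a_tv_{t-1},\qquad z_t'=z_t-\gamma_t\big[(1+\lambda_t)\nabla\ell_t(w_{t-1})-\lambda_t\nabla\ell_t(v_{t-1})\big].\tag{3}$$
Substituting (3) into the teacher update gives the first line below. Subtracting that line from (3) gives the second.
$$
\begin{aligned}
a_{t+1}v_t&=P_t(0\mid1)\,p_tz_t'+P_t(0\mid0)\,a_tv_{t-1},\\
p_{t+1}z_{t+1}&=P_t(1\mid1)\,p_tz_t'+P_t(1\mid0)\,a_tv_{t-1}.
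\end{aligned}\tag{4}
$$

*The gate's recursion.* Define $\hat z_t$, $\hat z_t'$ and $\hat v_{t-1}$ by
$$p_t\hat z_t=\mathbb E[B_t\theta^B_{t-1}],\qquad p_t\hat z'_t=\mathbb E[B_t\theta_t^B],\qquad a_t\hat v_{t-1}=\mathbb E[(1-B_t)\theta_{t-1}^B].$$
The run does not move when $B_t=0$, so $\mathbb E\theta_t^B=p_t\hat z_t'+a_t\hat v_{t-1}$. The iterate $\theta_t^B$ depends only on $B_1,\dots,B_t$. By the Markov property, the hatted variables also satisfy (4).

*Comparison.* Because $\nabla\ell_t$ is affine, $z_t'=G_t(z_t)$ and $\hat z_t'=G_t(\hat z_t)$. Both systems start from $z_1=v_0=\hat z_1=\hat v_0=w_0$. They therefore agree at all times, and $w_T=\mathbb E\theta_T^B$.

*Sharpness.* The argument uses only linearity and the fact that the transition weights out of each state sum to one. For an inadmissible schedule it still gives $w_T=\sum_B\mu(B)\theta_T^B$, where $\mu$ is the signed product weight. If admissibility fails at $t$, the set $\{B_t=0,B_{t+1}=1\}$ has total weight $a_tP_t(1\mid0)<0$.

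Work in $(\mathbb R^2)^{\otimes T}$ with $w_0=(1,1)^{\otimes T}$ and $y_t=0$. Let $A_t$ act as $\operatorname{diag}(1,0)$ on the $t$-th factor and as the identity on the others. Then $\theta_T^B=\bigotimes_t(1-B_t\gamma_t,\,1)$, and these $2^T$ vectors form a basis. The coefficients $\mu(B)$ are thus unique, and one of them is negative. ∎

**Proof of Theorem 3.3.** The sequence $\lambda_t$ is positive, finite and nondecreasing, so $\omega_t\in[0,1)$. Admissibility holds with equality, so $P_t(0\mid0)=1$. The gate is therefore open exactly for the first $N$ steps, and $\theta_T^B=\theta_N$. Finally $\Pr(N<t)=a_t=M_{t-1}$, so $N$ has law $\mu$. Apply Theorem 3.2. ∎

**Proof of Proposition 3.4.** Equations (3) and (4), and the hatted version of (4), hold for any loss. Write $g=\nabla\ell_t$. Taylor expansion at the mean gives, for any random vector $Z$,
$$\|\mathbb Eg(Z)-g(\mathbb EZ)\|\le\tfrac{L_2}2\operatorname{tr}\operatorname{Cov}Z.$$
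Apply this first to the variable equal to $z_t$ with probability $p_t$ and to $v_{t-1}$ otherwise, whose mean is $w_{t-1}$. Then apply it to $\theta_{t-1}^B$ given $B_t=1$. We obtain
$$\|z_t'-G_t(z_t)\|\le\tfrac{\gamma_tL_2}2\|z_t-v_{t-1}\|^2,\qquad\|\hat z_t'-G_t(\hat z_t)\|\le\tfrac{\gamma_tL_2}2\operatorname{tr}\operatorname{Cov}(\theta^B_{t-1}\mid B_t=1).$$

Track the discrepancy $p_t\|z_t-\hat z_t\|+a_t\|v_{t-1}-\hat v_{t-1}\|$, which starts at zero. The map $G_t$ is nonexpansive. Passing to the primed variables therefore adds at most $p_t$ times the two errors above. The mixing step (4) does not increase the discrepancy, since the transitions are probabilities. After the last student step, the discrepancy bounds $\|w_T-\mathbb E\theta_T^B\|$. Sum over $t$ and use $z_t-v_{t-1}=(1+\lambda_t)(w_{t-1}-v_{t-1})$. ∎

### A.2 Closed-Form Solutions

**Proof of Theorem 3.5.** *Part 1.* The gate is never refreshed, so $N=T$ with probability $p$ and $N=0$ otherwise.

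*Part 2.* Here $\operatorname{Cov}(B_s,B_t)=pa(1-\omega)^{|s-t|}$. Hence
$$\mathbb EN=pT,\qquad\operatorname{Var}N\le paT\min(T,2/\omega).\tag{5}$$
For $k,u\ge0$, Taylor's formula at $u=1$ gives
$$0\le e^{-ku}-e^{-k}+ke^{-k}(u-1)\le(u-1)^2\int_0^1(1-r)k^2e^{-k(1-r)}\,dr\le(u-1)^2.$$
Take $u=N/(pT)$ and $k=-pT\ln x$. For $x\in(0,1]$, and by continuity for $x=0$,
$$x^{pT}\le\mathbb Ex^N\le x^{pT}+\frac{2\lambda}{\omega T}.$$
The same bounds hold for $N'\sim\mathrm{Binomial}(T,p)$, which also satisfies (5).

Consider an eigenvector of $A^\top A$ with eigenvalue $\nu$, and put $x=1-\gamma\nu$. The student multiplies that component of $w_0-w_\infty$ by $\mathbb Ex^N$. The plain run multiplies it by $(1-\eta\nu)^T=\mathbb Ex^{N'}$. These differ by at most $2\lambda/(\omega T)$.

*Part 3.* Let $N_t=B_1+\dots+B_t$. We show that $(N_t,B_t)$ has the law of the count and the last draw in a Pólya urn with initial masses $p\beta$ and $a\beta$. This is clear for $t=1$. If it holds at $t$, exchangeability of the urn gives $\Pr(B_t=1\mid N_t=n)=n/t$. Therefore
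$$\Pr(B_{t+1}=1\mid N_t=n)=\frac t{t+\beta}\cdot\frac nt+\frac{\beta p}{t+\beta}=\frac{n+p\beta}{t+\beta},$$
which is the urn's rule. This proves the claim at $t+1$. The urn's count has the stated beta-binomial law.

*Part 4.* We have $\sum_n(1-q)q^n(1-\gamma\nu)^n=\rho/(\rho+\nu)$, which is the ridge error multiplier. ∎

### A.3 Time Scales

**Proof of Theorem 3.7.** Refreshes split the steps into blocks. Given the refresh times, each block is open independently with probability $p$.

*Part 1.* The expected number of blocks is at most $1+\omega T$, so $\Pr(N>0)\le p(1+\omega T)$. By (5),
$$\Pr(N>0)\,\mathbb EN^2\le(pT)^2+p^2T(1+\omega T)\min(T,2/\omega)\le4(pT)^2.$$

*Part 2, first bound.* Put $k=4n$, and let $L_t$ be the length of the block containing step $t$. If $B_t=1$ and $N<k$, then $L_t<k$. Hence
$$n\Pr(n\le N<k)\le\mathbb E[N\mathbf 1\{N<k\}]\le p\sum_t\Pr(L_t<k).$$
At most $4k$ steps have $d_t:=\min(t,T-t)<2k$. For any other step, $L_t<k$ requires a refresh in $\{t-k,\dots,t-1\}$ and another in $\{t,\dots,t+k-1\}$. These events are independent, and each has probability at most $2bk/d_t$. Thus
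$$\sum_t\Pr(L_t<k)\le4k+2\sum_{d\ge2k}\frac{4b^2k^2}{d^2}\le(4+8b^2)k.$$

*Part 2, second bound.* Consider the powers $k$ of $4$ with $\max(n,2b)\le k\le T/6$. There are at least $\log_4(T/n)-C$ of them. Let $E_k$ be the event that some refresh occurs in $[k,2k)$, the last such refresh opens the gate, and no refresh occurs in $[2k,3k)$. On $E_k$ we have $N\ge k\ge n$.

The events $E_k$ depend on disjoint sets of refresh variables, so they are independent. Moreover
$$\Pr(E_k)\ge(1-e^{-1/(2b)})\;p\;\Big(1-\frac b{2k}\Big)^k\ge(1-e^{-1/(2b)})\,e^{-b}\,p.$$
The probability that none of them occurs is at most $C(n/T)^{cp}$.

*Part 3.* For $k\le t$ we have $\kappa_k/\kappa_t\le\sqrt{(t+\frac12)/(k+\frac12)}$. Also $\sum_{k=0}^t(k+\frac12)^{-1/2}\le2\sqrt{t+1}$. Hence $1/\omega_t\le2(t+1)\le4t$.

For $t\le T/2$ the kernel is nonincreasing up to $t$, so $\omega_t\le1/t$. For $t>T/2$, the bound $\kappa_k\ge2/(T+1)$ gives $\sum_{k\le t}\kappa_k\ge1$. So $\omega_t\le\kappa_t\le1/(T-t)$. ∎

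### A.4 Plain Finetuning on the Ladder

In this subsection $R=R_{\rm ID}$.

**Lemma A.1 (Localization).** *Let $\theta$ be the output of a plain population run with steps at most $1/\|\Sigma\|$ and total step $S$. Then $\alpha\ge0$, and for $j\ge1$,*
$$\frac{h(S)}7\le\|\alpha\|_1\le h(S),\qquad\alpha_j\le4h(S)\,2^{-|j-J(S)|/2}.$$
*If $S\le4^m$, then also $R(\theta)\le C(1+S)^{-1/2}$ and $\|\theta\|^2\le C(1+S)^{1/2}$.*

**Proof.** Assume $S>0$. A step of size $\gamma$ acts by
$$\alpha_j\mapsto(1-\gamma4^{-j})\alpha_j+\gamma2^{-j}\alpha_0,\qquad\alpha_0\mapsto(1-\gamma\|s\|^2)\alpha_0+\gamma\sum_{j\ge1}4^{-j}\alpha_j.$$
All coefficients are nonnegative, because $\|\Sigma\|\ge\max(\|s\|^2,\frac14)$. So $(\alpha_0,\dots,\alpha_m)$ remains a probability vector. It follows that $\alpha_j\le2^{-j}S$ for $j\ge1$, and that $\|\alpha\|_1\le h(S)$.

A gradient step $\theta\mapsto\theta'$ with $\gamma\le1/\|\Sigma\|$ does not increase $R$. For every $u$ it satisfies the standard inequality $\gamma(R(\theta')-R(u))\le\|\theta-u\|^2-\|\theta'-u\|^2$. Summing over the run gives
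$$SR(\theta)+\|\theta-u\|^2\le SR(u)+\|u\|^2.\tag{6}$$

*Total reliance.* Take $u=\sqrt2\,\varepsilon e_1$ with $\varepsilon=(\frac32+\frac2S)^{-1}\ge\frac27h(S)$. Then (6) gives
$$R(\theta)\le1-2\varepsilon+\big(\tfrac32+\tfrac2S\big)\varepsilon^2=1-\varepsilon.$$
Since $R(\theta)\ge\alpha_0^2\ge1-2\|\alpha\|_1$, we get $\|\alpha\|_1\ge h(S)/7$.

*The case $S<4$.* Here $J=1$. The remaining claims follow from $\alpha_j\le2^{-j}S\le4h(S)2^{-j}$ and $R(\theta)\le1$.

*The case $S\ge4$.* Take $u=2^{J/2}e_J$, for which $R(u)=2^{-J}$ and $\|u\|^2=2^J$. Since $S\ge4^J$, (6) gives $R(\theta)\le2\cdot2^{-J}$. By (2), $\alpha_j^2\le2\cdot2^{j-J}$ for $j\le J$.

If $J<m$ or $S\le4^m$, then $S<4^{J+1}$. In that case (6) gives $\|\theta-u\|^2\le5\cdot2^J$, so $\|\theta\|^2\le16\cdot2^J$. By (2), $\alpha_j^2\le16\cdot2^{J-j}$ for $j>J$. The last two claims follow because $2^J$ is comparable to $\sqrt{1+S}$ when $S\le4^m$. ∎

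**Lemma A.2 (Minibatches).** *There is an absolute $\gamma_0\in(0,\frac12]$ with the following property. For plain population or minibatch descent with step $\gamma=\gamma_0$, and for $n\le4^m$ and $j\ge1$,*
$$r_n:=\mathbb ER(\theta_n)\le C(1+\gamma n)^{-1/2},\qquad\mathbb E\,\alpha_j(\theta_n)^2\le C\,2^{-|j-J(\gamma n)|}.$$

**Proof.** Let $\gamma\le\frac12$, which is allowed because $\|\Sigma\|\le\frac54$. The mean $\bar\theta_n=\mathbb E\theta_n$ is the population iterate, and
$$\theta_n-\bar\theta_n=-\gamma\sum_{k<n}(I-\gamma\Sigma)^{n-1-k}\zeta_k,$$
where the gradient errors $\zeta_k$ are martingale differences.

Every linear form $U$ in $(y,\xi)$ satisfies $\mathbb EU^4\le3(\mathbb EU^2)^2$. By Cauchy–Schwarz, $\mathbb E[(\theta^\top x-y)^2xx^\top]\preceq3R(\theta)\Sigma$ for fixed $\theta$. Thus $\mathbb E\zeta_k\zeta_k^\top\preceq3r_k\Sigma$, and
$$\operatorname{Cov}\theta_n\preceq3\gamma^2\sum_{k<n}r_k\,\Sigma(I-\gamma\Sigma)^{2(n-1-k)}.\tag{7}$$

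By interlacing, the $i$-th largest eigenvalue of $\Sigma$ lies in $[4^{-i},5\cdot4^{-i}]$. Therefore $\operatorname{tr}\big(\Sigma^2(I-\gamma\Sigma)^{2k}\big)\le C(1+\gamma k)^{-2}$. Since $r_n=R(\bar\theta_n)+\operatorname{tr}(\Sigma\operatorname{Cov}\theta_n)$, Lemma A.1 and (7) give
$$r_n\le C_1(1+\gamma n)^{-1/2}+C\gamma^2\sum_{k<n}r_k\big(1+\gamma(n-1-k)\big)^{-2}.$$
Splitting the sum at $k=n/2$ shows that
$$\gamma\sum_{k<n}(1+\gamma k)^{-1/2}\big(1+\gamma(n-1-k)\big)^{-2}\le C(1+\gamma n)^{-1/2}.$$
None of these constants depends on $\gamma$ or $m$. For a small enough absolute $\gamma_0$, induction yields $r_n\le2C_1(1+\gamma n)^{-1/2}$.

Taking the trace in (7) and using Lemma A.1 now gives $\mathbb E\|\theta_n\|^2\le C(1+\gamma n)^{1/2}$. By (2), $\alpha_j^2\le\min(2^jR(\theta_n),\,2^{-j}\|\theta_n\|^2)$. This proves the second claim. ∎

### A.5 The Separation

**Proof of Theorem 4.2.** Write $\bar\alpha$ for the reliance vector of the soup. Averaging Lemma A.1 gives
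$$\|\pi\|_1/7\le\|\bar\alpha\|_1\le\|\pi\|_1,\qquad\bar\alpha_j\le4\sum_i\pi_i2^{-|j-i|/2}.$$
Young's convolution inequality yields $\|\bar\alpha\|_2\le24\|\pi\|_2$.

For the reverse bound, fix $K$ with $4\sum_{|k|>K}2^{-|k|/2}\le\frac1{14}$. By Lemma A.1, every run has $\sum_{|j-J|\le K}\alpha_j\ge h(S)/14$, where $j$ ranges over $1,\dots,m$. Reliances are nonnegative, so $\pi_i\le14\sum_{|j-i|\le K}\bar\alpha_j$. Hence $\|\pi\|_2\le14(2K+1)\|\bar\alpha\|_2$. ∎

**Proof of Theorem 4.3, part 1.** Rescaling does not change $\mathcal N(\alpha)$, and the case $w=0$ is trivial. Before rescaling, each baseline is a soup whose total step $S$ satisfies
$$\Pr(S>0)\,\mathbb ES^2\le\Gamma(\mathbb ES)^2,\qquad\Gamma=64.\tag{8}$$
We check this in each case.

- In (A), $S$ is deterministic.
- In (B), Theorem 3.5(4) gives (8) with constant $1+q\le2$.
- In (C), Theorem 3.2 gives $S=\sum_t\gamma_tB_t$. If $\bar\gamma$ is the mean step, then $\mathbb ES=\bar\gamma\,\mathbb EN$ and $S\le4\bar\gamma N$. Now apply Theorem 3.7(1).
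- In (D), $S\le2\,\mathbb ES$.

Condition on $S>0$, which only rescales $\pi$, and let $\bar S$ be the conditional mean. By (8) and the Paley–Zygmund inequality, $\Pr(S\ge\bar S/2)\ge1/(4\Gamma)$. By Markov's inequality, $\Pr(S>8\Gamma\bar S)\le1/(8\Gamma)$. So $S\in[\bar S/2,\,8\Gamma\bar S]$ with probability at least $1/(8\Gamma)$.

On this interval $J(S)$ takes at most $C$ values. Also $h(S)\ge h(\bar S)/2\ge\mathbb Eh(S)/2$ there, by concavity of $h$. Hence $\max_j\pi_j\ge c\|\pi\|_1$, so $\mathcal N(\pi)\le C$. Theorem 4.2 gives $\mathcal N(\alpha)\le C$, which is the bound on $\mathrm{Err}$.

By (2), $R_{\rm OOD}\ge c\sigma^2\|\alpha\|_1^2$ and $\|\alpha\|_1=1-\alpha_0\ge1-\sqrt{R_{\rm ID}}$. This is the risk bound. With minibatches, the updates are affine and the batches are independent, so the mean output equals the population output. Jensen's inequality, applied to both risks, transfers the bound to expected risks.

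**A common estimate for parts 2 and 3.** In both parts $w_T=\mathbb E_B\theta_T^B$ for each realization of the data, and the gate is independent of the data. Given $B$, the gated run has the law of the plain iterate $\theta_N$.

Suppose $\Pr(n\le N<4n)\le\varepsilon$ for all $n\ge1$, and put $q_i=\Pr(N\ge1,\ J(\gamma_0N)=i)$. Each of these events is covered by at most $C$ such windows, so $q_i\le C\varepsilon$. Minkowski's inequality and Lemma A.2 give
$$\big(\mathbb E\,\alpha_j(w_T)^2\big)^{1/2}\le C\sum_iq_i2^{-|j-i|/2}.$$
By Young's inequality, $\mathbb E\|\alpha(w_T)\|_2^2\le C\sum_iq_i^2\le C\varepsilon$. Since $\alpha_0^2\le R_{\rm ID}$,
$$\mathbb ER_{\rm OOD}\le\mathbb ER_{\rm ID}+C\sigma^2\varepsilon.\tag{9}$$

**Part 2.** Theorem 3.7 allows $\varepsilon=Cp$. By convexity, Lemma A.2 and Theorem 3.7(2),
$$\mathbb ER_{\rm ID}(w_T)\le\mathbb E\,r_N\le CT^{-1/4}+C\Pr(N<\sqrt T)\le CT^{-cp}.$$
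With (9), this proves both risk bounds.

Now take population gradients and $p=1/m$. Then
$$\Pr(N=0)=(1-p)\prod_{t<T}(1-p\omega_t)\le\exp\Big(-\frac{\ln(T/2)}{4m}\Big)\le2^{-1/4}.$$
So $\|\pi\|_1\ge\gamma_0(1-2^{-1/4})$, while $\pi_i\le q_i\le C/m$. Therefore $\mathcal N(\pi)\ge\|\pi\|_1/\max_i\pi_i\ge cm$. Theorem 4.2 gives $\mathcal N(\alpha)\ge cm$. The bound $\Phi(-x)\le e^{-x^2/2}$ then gives $\mathrm{Err}\le T^{-c/\sigma^2}$.

**Part 3.** Here $N$ has law $\mu$, and $\mu_n\le1/((n+1)m\ln4)$. So (9) holds with $\varepsilon=1/m$. By Minkowski's inequality and Lemma A.2,
$$\big(\mathbb ER_{\rm ID}(w_T)\big)^{1/2}\le\sum_n\mu_n\sqrt{r_n}\le\frac Cm\sum_{n\ge0}(n+1)^{-5/4}\le\frac Cm.$$
Hence $\mathbb ER_{\rm OOD}\le C\sigma^2/m$ for $\sigma\ge1$. For $\sigma^2\le m$, the optimum $\sigma^2/(m+\sigma^2)$ is at least $\sigma^2/(2m)$. ∎
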